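\documentclass{amsart}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title[Classical and Berkson errors with unknown moments]
{Polynomial regression under a mixture of classical and Berkson errors with unknown moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider structural polynomial regression of degree at least two in which the covariate carries both a classical and a Berkson error. The Corrected Score estimator for this model needs the moments of both errors. We construct a strongly consistent and asymptotically normal estimator that needs none of them, and that uses no replicates, instruments, or parametric error laws. Under moment and support conditions, it works for every non-normal latent variable and almost all values of the Berkson moments. It also works for all error laws when the latent variable is lognormal or has generic moments. If the moments of the classical error are known, those of the Berkson error can be dispensed with in all cases. Two examples show that the exceptions cannot be removed altogether.
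\end{abstract}
\maketitle

\section{Introduction and setup}

Consider the structural model
\[
y=g(\xi)+\varepsilon,\qquad w=x+\delta,\qquad \xi=x+u,\qquad g(X)=\beta_0+\beta_1X+\dots+\beta_dX^d .
\]
The data are independent copies $(w_i,y_i)$, $1\le i\le n$, of $(w,y)$. The variables $x$ and $\xi$ are latent, $\delta$ is a classical error, and $u$ is a Berkson error. Mixtures of this kind describe exposure doses in radio-epidemiology \cite{Masiuk}. We use the following assumptions, in which $K\ge3$ is an integer.
\begin{enumerate}[label=(\roman*)]
\item $x,\delta,u,\varepsilon$ are independent, and $\E\delta=\E u=\E\varepsilon=0$.
\item The degree $d\ge2$ is known, and $\beta_d\ne0$.
\item $\E[x^{4Kd}+\delta^{4Kd}+u^{2Kd}+\varepsilon^{2K}]<\infty$.
\item The support of $x$ has more than $2Kd$ points.
\end{enumerate}

Liubimov and Kukush \cite[Theorem 3.1]{LK} proved that the Corrected Score estimator of $(\E x,\dots,\E x^{2d},\beta,\sigma_\varepsilon^2)$ is asymptotically normal, and gave conditions for its asymptotic covariance matrix (ACM) to be nonsingular. Their work extends the linear case \cite{YK} and the case $u=0$ \cite{CS}. It assumes that the moments of $\delta$ and $u$ are known up to order $2d$, so $4d-2$ numbers must come from outside the sample.

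Our aim is to reach the same conclusion without these numbers, and to estimate the Berkson moments as well. Theorem \ref{main} does so with one estimator, which depends only on the data and on $d$. It covers every non-normal $x$, provided the moments of $u$ avoid an algebraic hypersurface. It covers every $u$, provided the moments of $x$ avoid a hypersurface or $x$ belongs to an explicit class containing the lognormal laws. The price is that (ii)--(iv) are stronger than the corresponding conditions in \cite{LK}. The restriction $d\ge2$ is necessary, because for $d=1$ the errors $u$ and $\varepsilon$ enter only through $\beta_1u+\varepsilon$.

The idea of replacing side information by higher moments and non-normality comes from Geary \cite{Geary} and Reiers{\o}l \cite{Reiersol}, who treated the linear model. For a purely classical error, Schennach and Hu \cite{SH} identified nonlinear regressions without side information, under regularity conditions and outside a parametric family. Moment recursions for polynomial models appear in \cite{HNIP}, where a replicate or an instrument is available; additional covariates are used in \cite{BDL}. For a purely Berkson error with a parametric law, the first two conditional moments of the response are used in \cite{HH,Wang}, and Lemma \ref{berkson} extends that idea. Nonparametric regression under a mixture of errors with known laws is studied in \cite{CDH}. We know of no earlier $\sqrt n$-consistent estimator for the polynomial model with both errors present and both laws unknown.

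Section 2 constructs the estimator, and Section 3 shows when its moment equations have a unique solution. The main theorem is in Section 4. Section 5 presents two non-identifiable models, and Section 6 concludes.

Throughout, $\mu_j=\E x^j$, while $u_j$ and $e_j$ are the $j$th cumulants of $u$ and $\varepsilon$. The parameter of interest is
\[
\theta=(\mu_1,\dots,\mu_{2d},\ \beta_0,\dots,\beta_d,\ \sigma^2_\varepsilon,\ u_2,\dots,u_{2d})^\T\in\mathbf R^{5d+1}.
\]
Power series in $t$ are formal, $D=d/dt$, and $[t^j]f$ is the coefficient of $t^j$ in $f$. A bar denotes a sample mean.

\section{Consistent estimation of model parameters}

\subsection{Moment equations}
Put
\[
\phi(t)=\sum_{j\ge0}\mu_j\frac{t^j}{j!},\qquad m_k(X)=\E\,(g(X+u)+\varepsilon)^k .
\]
By (i), the classical error cancels from the observable ratio
\begin{equation}\label{ratio}
r_k(t):=\frac{\E\,y^ke^{tw}}{\E\,e^{tw}}=\frac{m_k(D)\phi}{\phi}.
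\end{equation}
This identity is read coefficientwise, as far as the moments exist. On the right, the coefficient of $t^j$ involves $\mu_i$ only for $i\le j+kd$.

The polynomial $m_k$ has leading term $\beta_d^kX^{kd}$. Its coefficients are polynomials over $\Q$ in $\beta$, $u_j$, $e_j$, so $m_k$ makes sense when these parameters lie in any commutative $\Q$-algebra. The formula $\E f(X+u)=\exp(\sum_ju_j\partial_X^j/j!)f(X)$ and its analogue for $\varepsilon$ give
\begin{equation}\label{der}
\frac{\partial m_k}{\partial u_j}=\frac{m_k^{(j)}}{j!},\qquad
\frac{\partial m_k}{\partial e_j}=\binom kj m_{k-j}.
\end{equation}
Since $m_2-m_1^2$ is the variance of $g(X+u)-\beta_dX^d+\varepsilon$, we also have
\begin{equation}\label{var}
\deg(m_2-m_1^2)\le 2d-2 .
\end{equation}

\begin{lemma}\label{berkson}
Let $k\ge2$. Each of
\[
\beta_0,\dots,\beta_d,\qquad u_j\ (j<kd),\qquad e_j\ (j<k),\qquad e_k+\beta_d^ku_{kd}
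\]
is a polynomial over $\Q$ in $1/\beta_d$ and the coefficients of $m_1,\dots,m_k$.
\end{lemma}

\begin{proof}
Substitute $g=\exp(-\sum_ju_j\partial_X^j/j!)m_1$ into $m_2$. With $m_1$ held fixed, the derivative of $m_2$ in $u_j$ is $\E[(g^2)^{(j)}-2gg^{(j)}](X+u)/j!$. For $2\le j\le2d$ its leading term is
\[
\beta_d^2\sum_{0<i<j}\binom di\binom d{j-i}X^{2d-j},
\]
and the sum is positive. Hence the coefficients of $X^{2d-2},\dots,X$ in $m_2$ successively give $u_2,\dots,u_{2d-1}$, and then $g$. By \eqref{der}, the constant term gives $e_2+\beta_d^2u_{2d}$.

Let $k\ge3$ and assume the claim for $k-1$. By \eqref{der}, up to terms already recovered, the coefficient of $X^d$ in $m_k$ is
\[
k\beta_de_{k-1}+\binom{kd}{d}\beta_d^ku_{(k-1)d}.
\]
We know $e_{k-1}+\beta_d^{k-1}u_{(k-1)d}$, and $\binom{kd}d\ne k$ because $d\ge2$. So both cumulants are recovered. The coefficients of $X^{d-1},\dots,X,1$ then give $u_{(k-1)d+1},\dots,u_{kd-1}$ and $e_k+\beta_d^ku_{kd}$.
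\end{proof}

\subsection{Regular points}
Let $N=2Kd$. A \emph{point of level $K$} is a complex vector
\[
\vartheta=(\beta,\ \mu_1,\dots,\mu_N,\ u_2,\dots,u_{Kd-1},\ e_2,\dots,e_K),\qquad\beta_d\ne0 .
\]
At such a point we evaluate $m_1,\dots,m_K$ with $u_{Kd}=0$. The \emph{true point} $\vartheta_K$ consists of the true values, except that its last coordinate is $e_K+\beta_d^Ku_{Kd}$. By \eqref{der} it reproduces the true $m_1,\dots,m_K$. It contains $\theta$ as a subvector.

Define the polynomial map
\[
\Psi_K(\vartheta)=\Big(\mu_1;\ \ [t^j]\frac{m_k(D)\phi}{\phi},\ \ 1\le k\le K,\ \ 0\le j\le N-kd\Big).
\]
Let $Z_K$ be the vector of monomials $w^jy^k$ with $0<j+kd\le N$ and $k\le K$. By \eqref{ratio} and $\E w=\mu_1$, we have $\Psi_K(\vartheta_K)=\Gamma_K(\E Z_K)$, where $\Gamma_K$ is the polynomial map given by division of power series. Put $\widehat\Psi_K=\Gamma_K(\overline{Z_K})$.

\begin{definition}
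A point $\vartheta$ of level $K$ is \emph{regular} if no other point has the same image under $\Psi_K$ and the Jacobian $\Psi_K'(\vartheta)$ is injective. It is \emph{nondegenerate} if the matrices $(\mu_{i+j})_{0\le i,j\le s}$, $s\le Kd$, are nonsingular.
\end{definition}

Under (iv) the true point is nondegenerate. We treat the two requirements of regularity together. For a field $\Bbbk$, let $(R,\tau)$ stand for either
\[
R=\Bbbk,\quad\tau=1,\qquad\text{or}\qquad R=\Bbbk\oplus\Bbbk\tau,\quad\tau^2=0 .
\]
Take $\Bbbk=\C$. A point $\vartheta$ fails to be regular exactly when, in one of the two cases,
\begin{equation}\label{same}
\Psi_K(\tilde\vartheta)=\Psi_K(\vartheta),\qquad \tilde\vartheta=\vartheta+\tau\dot\vartheta,\qquad\tilde\beta_d\text{ is invertible in }R,
\end{equation}
for some complex vector $\dot\vartheta\ne0$. Objects computed from $\tilde\vartheta$ carry a tilde.

\begin{lemma}\label{closing}
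Let $\vartheta$ be nondegenerate. If \eqref{same} holds and $\tilde\mu_j=\mu_j$ for $j\le2d$, then $\tilde\vartheta=\vartheta$.
\end{lemma}

\begin{proof}
We have $\tilde m_k(D)\tilde\phi\equiv r_k\tilde\phi \pmod{t^{N-kd+1}}$. For $k=1$, the coefficients of $1,t,\dots,t^d$ give $(\tilde m_1-m_1)(D)\phi\equiv0\pmod{t^{d+1}}$. Nondegeneracy yields $\tilde m_1=m_1$. The remaining coefficients for $k=1$ give $\tilde\mu_j=\mu_j$ for $j\le N$ by recursion. Since $N-kd\ge kd$, nondegeneracy now yields $\tilde m_k=m_k$ for all $k\le K$. Lemma \ref{berkson} completes the proof.
\end{proof}

\subsection{The estimator}
The procedure has two steps.

\emph{Step 1. Choose the level.} By the Tarski--Seidenberg theorem \cite{Marker}, the image under $\Psi_K$ of the real regular points is semialgebraic. For every $K$, fix finitely many polynomials whose signs decide membership in this set. Evaluate them at $\widehat\Psi_K$, and replace values of modulus at most $n^{-1/3}$ by zero. Accept $K$ if the resulting sign pattern occurs on the set. Let $\widehat K$ be the least accepted level in $[3,n]$, or $3$ if there is none.

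\emph{Step 2. Fit the equations.} Let $\widehat\vartheta$ be a measurable minimizer, over the real points of level $\widehat K$, of
\begin{equation}\label{crit}
\|\Psi_{\widehat K}(\vartheta)-\widehat\Psi_{\widehat K}\|^2+n^{-3/4}J(\vartheta),\qquad J(\vartheta)=\|\vartheta\|^2+\beta_d^{-2}.
\end{equation}
It exists because $J$ has compact sublevel sets. Let $\widehat\theta$ be the subvector of $\widehat\vartheta$ that corresponds to $\theta$.

\begin{proposition}\label{cons}
Assume (i)--(iii), and let $\vartheta_K$ be regular. Let $K_*\le K$ be the least level at which the true point is regular. Then almost surely $\widehat K=K_*$ for large $n$, and $\widehat\vartheta\to\vartheta_{K_*}$.
\end{proposition}

\begin{proof}
By the law of the iterated logarithm, at each level $L\le K$ we have $\|\widehat\Psi_L-\Psi_L(\vartheta_L)\|^2=O(n^{-1}\log\log n)$ almost surely. So all the signs in Step 1 at these levels are eventually correct, and $\widehat K=K_*$. Comparing the values of \eqref{crit} at $\widehat\vartheta$ and at $\vartheta_{K_*}$, we get
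\[
J(\widehat\vartheta)\le J(\vartheta_{K_*})+o(1),\qquad \Psi_{K_*}(\widehat\vartheta)\to\Psi_{K_*}(\vartheta_{K_*}).
\]
Thus $\widehat\vartheta$ stays in a compact set of points. By regularity its only limit point is $\vartheta_{K_*}$.
\end{proof}

\section{Identifiability from the moment equations}

\subsection{Formal models}
Let $\Bbbk$ be an algebraically closed field of characteristic zero. A \emph{formal model} is an infinite list $(\beta,(\mu_j)_{j\ge1},(u_j)_{j\ge2},(e_j)_{j\ge2})$ over $\Bbbk$ such that $\beta_d\neq0$ and
\begin{equation}\label{free}
p(D)\phi\ne0\quad\text{for every nonzero }p\in\Bbbk[X].
\end{equation}
A \emph{rival} is a list over $R$, obtained from the model by adding $\tau$ times a list over $\Bbbk$, such that
\[
\tilde\beta_d\text{ is invertible},\qquad\tilde\mu_1=\mu_1,\qquad\tilde\phi\ne\phi,\qquad \tilde r_k=r_k\ \text{ for all }k .
\]
Here $r_k$ is defined by the right side of \eqref{ratio}.

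We pass from finite levels to formal models by an ultrapower $\Bbbk$ of $\C$, taken along a nonprincipal ultrafilter on the positive integers. This field is algebraically closed. By {\L}o\'s's theorem \cite{Marker}, a polynomial equation holds in $\Bbbk$ exactly when it holds for a set of indices belonging to the ultrafilter.

\begin{lemma}\label{ultra}
Take a sequence of nondegenerate points that are not regular, with levels tending to infinity. Then its coordinates, extended by zeros, define a formal model over $\Bbbk$ that has a rival.
\end{lemma}

\begin{proof}
For each point choose a solution of \eqref{same} with $\dot\vartheta\ne0$. By Lemma \ref{closing}, $\tilde\mu_j\ne\mu_j$ for some $j\le2d$. On a set of indices in the ultrafilter, both $j$ and the case for $R$ are the same. Each fixed equation $[t^i]\tilde r_k=[t^i]r_k$ holds at all large levels, and each fixed determinant $\det(\mu_{i+j})_{i,j\le s}$ is nonzero at all large levels. These properties pass to $\Bbbk$, and the last one implies \eqref{free}.
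\end{proof}

For the rest of this section, fix a formal model with a rival. Put
\[
a=\phi'/\phi,\qquad \tilde a=\tilde\phi'/\tilde\phi=a+\tau b,\qquad \tilde D=D+\tau b,
\]
where $b\in\Bbbk[[t]]$. We have $b\ne0$ and $b(0)=0$. So $b$ is nonconstant, and therefore transcendental over $\Bbbk$. The equations $\tilde r_k=r_k$ become
\begin{equation}\label{rival}
\tilde m_k(\tilde D)\phi=m_k(D)\phi,\qquad k\ge0 .
\end{equation}

Next, $r_k=m_k(D+a)1$ is a linear combination of monomials in $a,a',\dots$ of weight at most $kd$, where $a^{(i)}$ has weight $i+1$. By induction, $(D+a)^\nu1=a^\nu+\binom\nu2a^{\nu-2}a'$ plus monomials with at most $\nu-2$ factors. Together with \eqref{var} and $\binom{2d}2-2\binom d2=d^2$, this gives
\begin{equation}\label{lead}
\begin{aligned}
r_1&=\beta_da^d+(\text{monomials with at most $d-1$ factors}),\\
r_2-r_1^2&=d^2\beta_d^2a^{2d-2}a'+(\text{monomials with at most $2d-2$ factors}).
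\end{aligned}
\end{equation}
These are identities of differential polynomials in $a$. They also hold with tildes.

We shall use the following factorization theorem \cite[Section 3.1]{PS}.

\smallskip
\noindent(F) \emph{Let $\mathcal P$ be the field of formal Puiseux series in $z$ over $\Bbbk$, and let $D=V\,d/dz$ with $0\ne V\in\mathcal P$. Every operator $\sum c_iD^i\in\mathcal P[D]$ of positive order has a right factor $D-\alpha$ with $\alpha\in\mathcal P$.}
\smallskip

\noindent Note that $D-\alpha$ is a right factor exactly when $\sum c_i(D+\alpha)^i1=0$.

\subsection{Generic Berkson error}

\begin{proposition}\label{genu}
Suppose that a formal model has a rival, and that $u_2,u_3,\dots$ are algebraically independent over $\Bbbk_0=\Q(\beta,(\mu_j),(e_j))$. Then $a'$ is constant; that is, all cumulants of $x$ of order at least three vanish.
\end{proposition}

\begin{proof}
Let $W=\Bbbk[D]\phi$ and $W_\nu=\{p(D)\phi:\deg p\le\nu\}$. By \eqref{free}, $\dim W_\nu=\nu+1$.

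\emph{Step 1. For every $\nu\ge0$,}
\begin{equation}\label{block}
\{p(\tilde D)\phi:\ p\in R[X],\ \deg p\le\nu d\}=RW_{\nu d}.
\end{equation}

The map $p\mapsto p(\tilde D)\phi$ is injective on $R[X]$. For $\tau^2=0$ this follows by applying \eqref{free} twice. For $\tau=1$, a nonzero kernel would make its image finite-dimensional, whereas by \eqref{rival} the image contains all $m_k(D)\phi$.

The equation $\tilde m_1(D)\tilde\phi=r_1\tilde\phi$ determines $\tilde\phi$ recursively from $\phi$, $m_1$, $\tilde m_1$ and $\tilde\mu_1,\dots,\tilde\mu_{d-1}$. Hence all coefficients of $b$ lie in $\Bbbk_0(S)$ for some finite set $S\subset\Bbbk$. The transcendence degree of $\Bbbk_0(S,u_2,\dots,u_j)$ over $\Bbbk_0(u_2,\dots,u_j)$ is finite and nonincreasing in $j$. So it is constant for $j\ge ld$, with some $l\ge2$. By additivity of transcendence degrees, the $u_j$ with $j>ld$ are algebraically independent over $\Bbbk_0(S,u_2,\dots,u_{ld})$.

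For each $j>ld$ there is therefore a derivation $\partial_j$ of $\Bbbk$ with $\partial_ju_j=1$ that kills $\Bbbk_0(S)$ and all the other $u_i$. Extend it to $R$ by $\partial_j\tau=0$, and let it act on coefficients. It kills $\phi$ and $b$, so \eqref{rival} and \eqref{der} give
\begin{equation}\label{diffed}
(\partial_j\tilde m_k)(\tilde D)\phi=m_k^{(j)}(D)\phi/j! .
\end{equation}
For $k\le l$ the right side vanishes, and so $\partial_j\tilde m_k=0$. By Lemma \ref{berkson}, $\partial_j$ kills $\tilde\beta$, the $\tilde u_i$ with $i<ld$, and the $\tilde e_i$ with $i<l$. The chain rule and \eqref{der} now show that $\deg\partial_j\tilde m_{l+\nu}\le\nu d$.

The polynomials $m_{l+\nu}^{(j)}$ with $ld<j\le(l+\nu)d$, together with $m_\nu$, have all degrees from $0$ to $\nu d$. By \eqref{diffed} and \eqref{rival}, the left side of \eqref{block} contains the right side. Both have the same dimension over $\Bbbk$, so they are equal.

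In particular, $\tilde D$ and $\tilde D^d$ map $RW_{\nu d}$ into $RW_{(\nu+1)d}$. Thus
\begin{equation}\label{incl}
bW_{\nu d}\subset W_{(\nu+1)d},\qquad \tilde D^dW_{\nu d}\subset RW_{(\nu+1)d}.
\end{equation}

\emph{Step 2. There are an integer $s\ge1$ and a nonzero rational function $\gamma$ such that}
\begin{equation}\label{shift}
bD^\nu\phi-\gamma(\nu)D^{\nu+s}\phi\in W_{\nu+s-1}\quad\text{\emph{for all large }}\nu .
\end{equation}

Multiplication by $b'$ is the operator $Db-bD$, which maps $W_{\nu d}$ into $W_{(\nu+2)d}$. So the $(\nu+1)^2$ series $b^i(b')^j\phi$ with $i,j\le\nu$ lie in $W_{3\nu d}$, and they are linearly dependent for large $\nu$. Hence $b'$ is algebraic over $\Bbbk(b)$, and the field $F=\Bbbk(b,b')$ is closed under $D$. In the same way, the series $b^iD^j\phi$ with $i,j\le\nu$ lie in $W_{2\nu d}$. So $\phi$ is killed by a nonzero operator in $F[D]$. Let $L$ be one of least order; every other one is a left multiple of $L$.

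By Puiseux's theorem, $F$ embeds over $\Bbbk(b)$ into the field $\mathcal P$ of Puiseux series in $1/b$. The derivation $D$ extends to $\mathcal P$ as $b'\,d/db$. By (F), $L$ has a right factor $D-\alpha$. Consequently there is a well-defined $F$-linear map
\[
\pi:F[D]\phi\to\mathcal P,\qquad\pi(D^\nu\phi)=f_\nu:=(D+\alpha)^\nu1 .
\]
Write $\deg_b$ for the largest exponent of $b$ in a Puiseux series. Put $\rho=\max(\deg_bb'-1,\deg_b\alpha)$. Then
\[
(D+\alpha)(b^z+\text{lower terms})=\chi(z)b^{z+\rho}+\text{lower terms},
\]
where $\chi$ is a nonzero polynomial of degree at most one.

Since $b^i\phi\in W$ and $\pi(b^i\phi)=b^i$, the span of the $f_\nu$ contains every $b^i$. So the numbers $\deg_bf_\nu$ are unbounded above, and $\rho>0$. Once they pass the rational root of $\chi$, if there is one, they increase by exactly $\rho$ at each step. Thus $\deg_bf_\nu=\rho\nu+c$ for large $\nu$.

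Write $bD^\nu\phi=\sum_{i\le\nu'}c_iD^i\phi$ with $c_{\nu'}\ne0$. Applying $\pi$ gives $bf_\nu=\sum_{i\le\nu'}c_if_i$. If $\nu$ is large, then so is $\nu'$, and the last term dominates the sum. Comparing leading terms, we find
\[
\nu'-\nu=1/\rho=:s,\qquad c_{\nu'}=\prod_{i=0}^{s-1}\chi(\rho(\nu+i)+c)^{-1}.
\]
This proves \eqref{shift}.

\emph{Step 3. We have $s=1$.}

Suppose $s\ge2$, and let $\nu$ be large. If $\tau=1$, then \eqref{shift} shows that $\tilde D^dD^{\nu d}\phi$ has a nonzero coefficient at $D^{\nu d+sd}\phi$. This contradicts \eqref{incl}. If $\tau^2=0$, then
\[
\tilde D^d=D^d+\tau\sum_{i=0}^{d-1}D^{d-1-i}\,b\,D^i .
\]
So the coefficient of $D^{\nu d+d+s-1}\phi$ in $\tilde D^dD^{\nu d}\phi$ is $\tau\sum_{i<d}\gamma(\nu d+i)$. The summands are rational functions of $\nu$ with the same leading term at infinity. Their sum is thus nonzero for large $\nu$, which again contradicts \eqref{incl}.

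\emph{Step 4. We have $a'=v_2a^2+v_1a+v_0$ with $v_i\in\Bbbk$, and $\tilde a=\lambda a+\lambda_0$ with $\lambda,\lambda_0\in R$ and $\lambda\ne1$.}

By \eqref{shift} with $s=1$, the torsion-free $\Bbbk[b]$-module $W$ has a cyclic submodule of finite codimension. So it is finitely generated of rank one, and hence free: $W=\Bbbk[b]\phi_0$. Since $b'$ and $D$ preserve $W$, there are polynomials $V$ and $A$ with $b'=V(b)$ and $D\phi_0=A(b)\phi_0$.

Identify $p(b)\phi_0$ with the polynomial $p$. Then $D$ acts by $p\mapsto Vp'+Ap$. It raises degrees by at most $\max(\deg V-1,\deg A)$, and raises large degrees by exactly this amount. The iterates of $\phi$ span all polynomials, so the amount is $1$.

If $D$ failed to raise some degree $i$, the polynomials of degree at most $i$ would form a finite-dimensional $D$-invariant subspace of $W$. This is impossible by \eqref{free}. So $D$ raises every degree by exactly one, and the generator $\phi$ has degree zero. Therefore $a=A(b)$ with $\deg A=1$, while $\deg V\le2$. The claim follows, with $\lambda=1+\tau/A'$. We have also shown that $1+iv_2\ne0$ for all $i\ge0$, since this is the coefficient of $a^{i+1}$ in $(D+a)a^i$.

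\emph{Step 5. We have $v_2=v_1=0$.}

Both $r_k$ and $\tilde r_k$ are now polynomials in $a$, whose powers are linearly independent over $R$. The coefficients of $a^{kd}$ give
\[
\beta_d^k\prod_{i=0}^{kd-1}(1+iv_2)=\tilde\beta_d^k\prod_{i=0}^{kd-1}(\lambda+iv_2).
\]
The left side is invertible, so every factor is. Dividing consecutive identities, we get
\[
\beta_d\prod_{i=0}^{d-1}\big(1+(kd+i)v_2\big)=\tilde\beta_d\prod_{i=0}^{d-1}\big(\lambda+(kd+i)v_2\big),\qquad k\ge0 .
\]
This is a polynomial identity in $k$. If $v_2\neq0$, its coefficients at $k^d$ and $k^{d-1}$ give $\tilde\beta_d=\beta_d$ and $\lambda=1$, a contradiction. Hence $v_2=0$ and $\beta_d=\tilde\beta_d\lambda^d$.

All derivatives of $a$ and $\tilde a$ are now affine in $a$. By \eqref{lead}, the coefficients of $a^{2d-1}$ in $r_2-r_1^2=\tilde r_2-\tilde r_1^2$ give $\beta_d^2v_1=\tilde\beta_d^2\lambda^{2d-1}v_1$. Thus $(\lambda-1)v_1=0$, and $v_1=0$.
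\end{proof}

The equation for $a$ in Step 4 is the one that defines Morris's exponential families with quadratic variance function \cite{Morris}. Step 5 eliminates all of them except the normal family.

\subsection{Arbitrary Berkson error}

\begin{proposition}\label{genx}
If a formal model has a rival, then $\phi,\phi',\dots,\phi^{(4d-2)}$ are algebraically dependent over $\Bbbk$.
\end{proposition}

\begin{proof}
\emph{Step 1. Elimination of $\phi$.} For a nonconstant $B\in\Bbbk((t))$, define operators $L_k(B)$ over $\Bbbk((t))$ by
\[
\tau L_k(B)=\tilde m_k(D+\tau B)-m_k(D),\qquad k=1,2 .
\]
The operator $L_k(B)$ has order at most $kd$, and its coefficients are polynomials in $B,\dots,B^{(kd-1)}$. If $\tilde\beta_d\ne\beta_d$, then $L_1(B)$ has order $p=d$ and a constant leading coefficient. Otherwise it has order $p=d-1$ and leading coefficient $d\beta_dB+\mathrm{const}$. In either case $p\ge1$ does not depend on $B$.

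Divide $D^iL_2(B)$, $0\le i<p$, by $L_1(B)$ on the right, and take the determinant of the coefficients of the remainders. Multiplying it by a fixed power of the leading coefficient of $L_1(B)$ gives a polynomial $\Delta(B)$ in $B,\dots,B^{(3d-2)}$. It is nonzero at $B$ exactly when the class of $L_2(B)$ generates the quotient module by the left ideal of $L_1(B)$. Equivalently, the two operators have no common right factor of positive order. By \eqref{rival}, both $L_1(b)$ and $L_2(b)$ kill $\phi$. Hence $\Delta(b)=0$.

Suppose that $\Delta$ is not the zero polynomial. Then $b$ and its derivatives generate a field of transcendence degree at most $3d-2$ over $\Bbbk$. Since $L_1(b)\phi=0$, adjoining $\phi$ and its derivatives adds at most $d$. This gives the assertion.

\emph{Step 2. We have $\Delta(B)\ne0$ for $B=(t^{-d})'$.} Assume the contrary. Applying (F) to a common right factor gives a Puiseux series $\alpha$ in $t$ such that, with $\tilde\alpha=\alpha+\tau B$,
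\begin{equation}\label{test}
m_k(D+\alpha)1=\tilde m_k(D+\tilde\alpha)1,\qquad k=1,2 .
\end{equation}
In this step $r_k$ and $\tilde r_k$ denote the two sides of \eqref{test}. The word \emph{order} now means the order of the pole at $t=0$, and $\sim$ denotes equality of leading terms. The order of $B$ is $d+1$.

If $\alpha$ has order at most $\rho$, where $\rho\ge1$, then a monomial in $\alpha,\alpha',\dots$ of weight $j$ with $i$ factors has order at most $j+i(\rho-1)$. So if $\alpha\sim ct^{-\rho}$ with $\rho>1$ and $c$ invertible, \eqref{lead} gives
\begin{equation}\label{dom}
r_1\sim\beta_dc^dt^{-d\rho},\qquad (r_2-r_1^2)/r_1^2\sim-d^2\rho\,c^{-1}t^{\rho-1}.
\end{equation}
In this situation $r_1$ and $r_2$ determine $\rho$, $c$ and $\beta_d$. The same holds with tildes. If $\alpha$ has order at most $1$, then $r_1$ has order at most $d$.

\emph{Suppose that $\alpha$ has order $\rho>1$.} We first check that \eqref{dom} applies to $\tilde\alpha$. For $\tau=1$, this holds because $\tilde r_1=r_1$ has order greater than $d$. For $\tau^2=0$, it holds provided $\rho\ge d+1$. If instead $\rho<d+1$, then $\tilde r_1-r_1\sim\tau d\beta_d\alpha^{d-1}B\ne0$, contrary to \eqref{test}.

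Hence $\tilde\alpha\sim\alpha$ and $\tilde\beta_d=\beta_d$. In particular $\rho>d+1$. The terms of $\tilde r_1-r_1$ that do not involve $B$ now have order at most $(d-1)\rho$. Among the other terms, $\tau d\beta_d\alpha^{d-1}B$ has strictly the largest order. So $\tilde r_1\ne r_1$, a contradiction.

\emph{Suppose that $\alpha=c/t+{}$terms of lower order}, where $c$ may be zero. For $\tau=1$, the series $\tilde r_1$ has order $d(d+1)>d$, a contradiction. For $\tau^2=0$, we have
\[
(D+\alpha+\tau B)^\nu=(D+\alpha)^\nu+\tau\big((D+\alpha)^\nu t^{-d}-t^{-d}(D+\alpha)^\nu\big).
\]
The coefficient of $\tau t^{-d-kd}$ in \eqref{test} therefore gives $(c-d)_{kd}=(c)_{kd}$ for $k=1,2$, where $(c)_\nu=c(c-1)\cdots(c-\nu+1)$.

Put $P_i=(c-id)_d$. The two equations read $P_1=P_0$ and $P_1P_2=P_0P_1$. As polynomials in $c$, $P_0$ and $P_1$ have no common root, so $P_0=P_1=P_2$. In particular $c$ is algebraic over $\Q$, and we may regard it as a complex number. The roots of $P_0$ lie to the left of the line $\operatorname{Re}c=d-\frac12$, and those of $P_1$ are their mirror images. So $|P_0|=|P_1|$ forces $\operatorname{Re}c=d-\frac12$. In the same way $|P_1|=|P_2|$ forces $\operatorname{Re}c=2d-\frac12$. This is a contradiction.
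\end{proof}

\section{Asymptotic normality of the estimators}

We need two more assumptions. The first is used in one case of the theorem, and the second only for nonsingularity.
\begin{enumerate}[label=(\roman*),start=5]
\item All moments of $x$ are finite, and the formal series $\phi,\phi',\dots,\phi^{(4d-2)}$ are algebraically independent over $\C$.
\item The support of $\varepsilon$ has more than $K$ points.
\end{enumerate}

\begin{lemma}\label{logn}
Every lognormal law satisfies (v). So does every mixture of at least $4d-1$ normal laws with positive weights, a common variance, and means that are linearly independent over $\Q$, the number of components being finite.
\end{lemma}

\begin{proof}
By Maillet's theorem \cite{Maillet}, if $\sum c_jt^j\in\C[[t]]$ satisfies a nontrivial algebraic differential equation, then $|c_j|\le C^{j+1}(j!)^C$ for some $C$. The lognormal coefficients $\exp(j\mu+j^2\sigma^2/2)/j!$ violate this bound.

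For a mixture, write $\phi=\sum_ip_i\exp(z_it+\sigma^2t^2/2)$. Applying powers of $D-\sigma^2t$ and inverting a Vandermonde matrix shows that every summand lies in $\C(t,\phi,\phi',\dots)$. The summands are algebraically independent over $\C(t)$, since their monomials are multiples of exponentials of distinct polynomials without constant term. So $\C(\phi,\phi',\dots)$ has transcendence degree at least $4d-1$, which implies (v).
\end{proof}

\begin{theorem}\label{main}
Let $d\ge2$. In each of the following cases there is an integer $K\ge3$ such that, under (i)--(iv), the estimator $\widehat\theta$ is strongly consistent and
\begin{equation}\label{clt}
\sqrt n\,(\widehat\theta-\theta)\xrightarrow{d}\mathcal N_{5d+1}(0,\Sigma).
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item The cumulant of $x$ of some order $q\ge3$ is nonzero, and the vector $(\E u^2,\dots,\E u^{Kd-1})$ lies outside the zero set of a certain nonzero polynomial. Here $K$ depends only on $d$ and $q$. The polynomial depends only on $K$, $\beta$, and the laws of $x$ and $\varepsilon$.
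\item The vector $(\E x,\dots,\E x^{2Kd})$ lies outside the zero set of a certain nonzero polynomial. Both $K$ and the polynomial depend only on $d$.
\item Condition (v) holds. Here $K$ depends only on $d$ and the law of $x$.
\end{enumerate}
If the moments of $\delta$ are known up to order $2d$, a modification of $\widehat\theta$ that uses no information on $u$ has the same properties under (i)--(iv) with $K=3$, without any exception.

In all cases $\Sigma$ can be estimated strongly consistently, and it is nonsingular if (vi) holds.
\end{theorem}

\begin{proof}
\emph{Step 1. The true point is regular.} By quantifier elimination over $\C$ \cite{Marker}, the points of a given level that are not regular form a constructible set. Its sections and projections are constructible as well. A constructible subset of $\C^m$ either lies in a hypersurface or contains the complement of one. In the second case it contains a point whose coordinates are algebraically independent over any given countable field.

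\emph{Case (a).} Fix $d$ and $q$. Consider nondegenerate points of level $K$ at which the $q$th cumulant of $x$ is nonzero and $u_2,\dots,u_{Kd-1}$ are algebraically independent over
\[
\Q(\beta,\mu_1,\dots,\mu_N,e_2,\dots,e_{K-1}).
\]
We claim that for large $K$ all such points are regular. Otherwise Lemma \ref{ultra} gives a formal model with a rival, whose $q$th cumulant is nonzero. Its $u_j$ are algebraically independent over $\Bbbk_0$. Indeed, a relation involves finitely many coordinates, so by {\L}o\'s's theorem it would hold, with a nonzero coefficient, at some point of the sequence. This contradicts Proposition \ref{genu}.

Fix such a $K$. Regularity does not depend on $e_K$, because a change of $e_K$ only translates one component of $\Psi_K$. With the other true coordinates fixed, the vectors $(u_2,\dots,u_{Kd-1})$ that do not give a regular point thus lie in a hypersurface. Cumulants and moments are related by a polynomial automorphism, so the same is true of the moment vectors.

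\emph{Case (c).} For large $K$, all points having the moments $\mu_j$ of the given law are regular. Otherwise Lemma \ref{ultra} and Proposition \ref{genx} make $\phi,\dots,\phi^{(4d-2)}$ algebraically dependent over $\Bbbk$. This is a linear dependence between finitely many monomials, each a series with complex coefficients. So a dependence also holds over $\C$, contrary to (v).

\emph{Case (b).} Take any finite set of monomials in $\phi,\dots,\phi^{(4d-2)}$. The maximal minors of the matrix of their Taylor coefficients are polynomials over $\Q$ in the $\mu_j$. By Lemma \ref{logn}, one of these polynomials is nonzero. Hence $\phi,\dots,\phi^{(4d-2)}$ are algebraically independent over $\Bbbk$ whenever the $\mu_j\in\Bbbk$ are algebraically independent over $\Q$.

As before, Lemma \ref{ultra} and Proposition \ref{genx} show that, for large $K$, every point with $\mu_1,\dots,\mu_N$ algebraically independent over $\Q$ is regular. So the projection of the set of non-regular points to $(\mu_1,\dots,\mu_N)$ lies in a hypersurface.

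\emph{Known moments of $\delta$.} Fix the level at $3$ and append the components $\mu_2,\dots,\mu_{2d}$ to $\Psi_3$. As in \cite{CS,LK}, estimate them by $\overline{t_j(w)}$, where $t_j$ is the known monic polynomial with $\E[t_j(w)\mid x]=x^j$. By Lemma \ref{closing}, the true point is regular for the enlarged map. The proof of Proposition \ref{cons} and the steps below apply to this map.

\emph{Step 2. The limit law.} Proposition \ref{cons} gives strong consistency. We work at the level $K_*\le K$ and drop the subscripts. Let $\vartheta$ be the true point and $G=\Psi'(\vartheta)$. By (iii) and the delta method,
\[
\sqrt n\,(\widehat\Psi-\Psi(\vartheta))\xrightarrow{d}\mathcal N(0,\Omega),\qquad
\Omega=\Gamma'(\E Z)\,\mathbf{Cov}(Z)\,\Gamma'(\E Z)^\T .
\]
The first-order condition for \eqref{crit} gives
\[
\Psi'(\widehat\vartheta)^\T\big(\Psi(\widehat\vartheta)-\widehat\Psi\big)=O(n^{-3/4}).
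\]
Moreover $\Psi(\widehat\vartheta)-\Psi(\vartheta)=(G+o(1))(\widehat\vartheta-\vartheta)$, and $G$ is injective. With $H=(G^\T G)^{-1}G^\T$ we obtain
\[
\sqrt n\,(\widehat\vartheta-\vartheta)=H\sqrt n\,(\widehat\Psi-\Psi(\vartheta))+o_P(1).
\]
So \eqref{clt} holds, and $\Sigma$ is a principal submatrix of $H\Omega H^\T$. Substituting $\widehat\vartheta$ and the sample mean and covariance of $Z$ gives a strongly consistent estimator of $\Sigma$.

\emph{Step 3. Nonsingularity.} The matrix $H$ has full row rank. So does $\Gamma'$, by triangularity: $[t^j]r_k$ equals $\E w^jy^k/j!$ plus a polynomial in the moments of $w$ and in $\E w^iy^k$, $i<j$. It remains to show that $\mathbf{Cov}(Z)$ is nonsingular.

Suppose $Q(w,y)=0$ almost surely, where $Q$ has degree at most $2Kd$ in $w$ and at most $K$ in $y$. By (i), $Q(x+\delta,g(x+u)+\varepsilon)$ vanishes on the product of the four supports. Fix support points of $\delta$ and $u$. Varying $\varepsilon$ and using (vi), we see that $Q(x+\delta,\cdot)$ is the zero polynomial for every support point $x$. By (iv), $Q=0$.
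\end{proof}

\begin{remark}
The estimator does not require knowledge of $q$, of $K$, or of which of the cases (a)--(c) holds. The exceptional sets in (a) and (b) are closed and have Lebesgue measure zero. If any centered law of $u$ satisfying (iii) is mixed with a non-exceptional one, the result is non-exceptional in (a) for all but finitely many mixing weights. A law with all moments finite is non-normal exactly when it has a nonzero cumulant of some order $q\ge3$. So case (a) covers every non-normal $x$ with finite moments and infinite support.
\end{remark}

\section{Two non-identifiable models}

\subsection{Normal latent variable}
The following construction adapts that of Reiers{\o}l \cite{Reiersol}. Let $x\sim\mathcal N(0,\sigma^2)$ and $\delta\sim\mathcal N(0,v)$ with $v>0$, and let $g$, $u$, $\varepsilon$ be arbitrary. For $1<\lambda<1+v/\sigma^2$, take independent variables
\[
\tilde x\sim\mathcal N(0,\lambda\sigma^2),\qquad
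\tilde\delta\sim\mathcal N(0,v-(\lambda-1)\sigma^2),\qquad
\zeta\sim\mathcal N(0,\lambda(\lambda-1)\sigma^2),
\]
also independent of $(u,\varepsilon)$. Put $\tilde u=\lambda u+\zeta$ and $\tilde g(X)=g(X/\lambda)$. The centered normal vectors $(x+\delta,x)$ and $(\tilde x+\tilde\delta,(\tilde x+\zeta)/\lambda)$ have the same covariance matrix. So both models give the same law of $(w,y)$, although $\tilde\beta_d=\lambda^{-d}\beta_d$.

The moments of $\tilde u$ are an invertible affine function of those of $u$. Discarding null sets of Berkson moments therefore does not help, and case (a) fails for normal $x$ whatever estimator is used.

\subsection{Exponential latent variable}
Non-normality alone is not sufficient. Let $d$ be even, and let $\eta_0,\eta_1,\eta_2$ be independent standard exponential variables. Take
\[
x=\eta_0,\qquad\delta=0,\qquad u=\eta_1-\eta_2,\qquad g(X)=X^d,
\]
and
\begin{gather*}
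\tilde x=(\eta_0-\eta_2)^++\tfrac12,\qquad\tilde\delta=\min(\eta_0,\eta_2)-\tfrac12,\\
\tilde u=\eta_1-1,\qquad\tilde g(X)=(X+\tfrac12)^d .
\end{gather*}
The variables $\min(\eta_0,\eta_2)$ and $\eta_0-\eta_2$ are independent, so both models satisfy (i). In both, $w=\eta_0$.

On the event $\eta_2\le\eta_0$ we have $\tilde g(\tilde\xi)=g(\xi)$. Given $\eta_0$ and the event $\eta_2>\eta_0$, the variable $\xi=\eta_1-(\eta_2-\eta_0)$ has the standard Laplace law. Then $|\xi|$ is standard exponential, as is $\tilde\xi+\frac12=\eta_1$. Hence $(w,g(\xi))$ and $(w,\tilde g(\tilde\xi))$ have the same law. This remains true when the same independent errors are added to $w$ and to the response in both models.

Since $\tilde g\ne g$, the vector $\beta$ is not identifiable. So the exceptional sets in (a) and (b) cannot be dropped.

\section{Conclusion}

For $d\ge2$, the conclusion of \cite[Theorem 3.1]{LK} holds without any known error moment, under stronger moment and support conditions and outside thin exceptional sets. Among latent laws with all moments and infinite support, the normal laws are the only ones that need side information for generic Berkson moments. For a lognormal latent variable there are no exceptional coefficients or error laws. When the moments of the classical error are known, knowledge of the Berkson moments is not needed under (i)--(iv) with $K=3$.

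Three questions remain open. The level $K$ in cases (a)--(c) comes from a compactness argument, and we have no explicit bound for it. The exceptional hypersurfaces are not described, so (a) and (b) do not settle a particular pair such as a gamma latent variable with a normal Berkson error. Finally, the limit theorem is pointwise, and we have not studied the computational cost or the finite-sample accuracy of the estimator.

\end{document}
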